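\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\pl}{\mathrm{pl}(m)}
\newcommand{\bc}{\mathbf c}
\newcommand{\el}{{(\ell)}}

\title{Sharp limits for DART2: how many signals and how deep a tree still allow false discovery control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ancillary information in multiple testing is often summarized by an aggregation tree. DART2 screens the nodes of such a tree and refines them to individual discoveries. Its existing false discovery rate (FDR) theory allows $m_1=O(m^r)$ alternatives among $m$ hypotheses only for $r<1/(K+1)$, where $K$ bounds the node size. We find the sharp conditions. For unit-variance Gaussian statistics and fixed $K\ge3$, every $r<1$ is allowed: the exact requirement for control at all levels is $\log(m/m_1)/\sqrt{\log m}\to\infty$. The tree may also grow. When $m_1=m^r$, the false discovery proportion is controlled up to node size $2(1-\sqrt r)^2\log m/\log\log m$, and beyond that size it can tend to one. For arbitrary alternative distributions the sharp exponent is $1/K$. The guarantees concern lists of discoveries whose length diverges, and we show that the original theorem is false without such a restriction. A simple stopping rule gives unconditional asymptotic FDR control throughout the new range.
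\end{abstract}

\section{Introduction}

Large testing problems seldom come with test statistics alone. Genes have annotations, microbial taxa lie on a phylogeny, and image voxels have coordinates. Such ancillary information suggests which hypotheses share their null or alternative status. A useful procedure should profit from the suggestion when it is right and keep its error guarantee when it is wrong.

Existing methods fall broadly into two families. The first learns weights or an ordering of the hypotheses. AdaPT \cite{adapt}, STAR \cite{star} and cross-weighting \cite{ihw} do so with finite-sample control of the false discovery rate (FDR), by hiding part of the data from the learning step; see \cite{pm} for a recent kernel approach. The second family pools neighboring statistics \cite{zfy,dart,dhz}. Selecting a pooled group biases the statistics inside it, and the established remedies adjust for this selection \cite{bhe,bb,hcks}. DART2, proposed by Xie and Li \cite{dart2}, uses a much simpler rule. It keeps every rejection of the Benjamini--Hochberg (BH) procedure \cite{bh}, and it reports at least one hypothesis from every selected group. The results above do not cover this rule. The only guarantee for it known to us is Theorems 1 and 2 of \cite{dart2}. These assume $O(m^r)$ alternatives with $r<1/(K+1)$, where $K=M^{L-1}$ for a tree with $L$ layers and at most $M$ children per node. For the seven-layer binary tree used there, this means $r<1/65$.

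In this paper we determine how far that assumption can be relaxed, without changing the procedure. There are three findings.
\begin{itemize}
\item \textit{Sharp sparsity conditions:} For unit-variance Gaussian statistics the admissible exponent rises from $1/(K+1)$ to $1$. More generally, if the alternatives contain Gaussian noise of variance $\sigma^2\le1$, the sharp exponent is $\sigma^2+(1-\sigma^2)/K$.
\item \textit{Sharp conditions on the tree:} In the Gaussian case the node size may diverge. With $m_1$ alternatives, the transition from control to complete failure occurs at
\[K\log K=\big(\sqrt{2\log m}-\sqrt{2\log m_1}\big)^2 .\]
\item \textit{Two necessary corrections:} The theorems of \cite{dart2} fail under the global null. Their stronger version, with level $\alpha$ on every layer, fails even when there are many discoveries.
\end{itemize}

The proof in \cite{dart2} aims to show that no null in a node containing an alternative is ever rejected. We allow many such errors and compare their number with the other discoveries in the same part of the tree.

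Section~\ref{sec:method} describes the procedure and states the guarantees. Section~\ref{sec:worst} shows that they are sharp, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Methods}\label{sec:method}

\subsection{Hypotheses and aggregation tree}

The indices $1,\dots,m$ are divided into nulls $\Omega_0$ and alternatives $\Omega_1$, with $m_1=|\Omega_1|$. Fix $\alpha\in(0,1)$ and $\sigma\in[0,1]$. We observe
\begin{equation}\label{eq:model}
T_i=\theta_i+Z_i\ \text{ with }\theta_i\le0\quad(i\in\Omega_0),\qquad T_i=\theta_i+\sigma Z_i\quad(i\in\Omega_1).
\end{equation}
The $Z_i$ are independent $N(0,1)$ variables, and $\theta$ is any fixed or random vector independent of them. The case $\sigma=1$ is the usual model for $z$-statistics. The case $\sigma=0$ lets the alternatives have any joint distribution independent of the nulls. It contains the model of \cite{dart2}, whose proofs also use independence.

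The tree is a nonrandom sequence of increasingly coarse partitions $\mathcal A^{(1)},\dots,\mathcal A^{(L)}$, starting from the singletons. Each node has at most $M$ children, where $M,L\ge2$, so its size is at most $K=M^{L-1}$. Call a node \emph{branching} if it is on layer 1 or has at least two children. Let $n^0_\ell$ be the total size of the branching nodes on layer $\ell$. We assume throughout that, for a constant $\kappa>0$,
\begin{equation}\label{eq:cover}
n^0_\ell\ge\kappa m\qquad(\ell=1,\dots,L).
\end{equation}
This condition is not stated in \cite{dart2}. It makes sparsity relative to $m$ meaningful on each layer: otherwise one could enlarge $m$ with nulls that are never merged. A tree is \emph{complete} if every node above layer 1 has exactly $M$ children, and then $\kappa=1$. No relation between the tree and $\Omega_1$ is assumed.

\subsection{Algorithm}

We recall the two stages of DART2 and then state the results.

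\subsubsection*{Screening stage}

The layers are processed upward. For $A\in\mathcal A^\el$, let $S_A$ be what remains of $A$ after deleting all nodes screened on lower layers. Let $\mathcal B^\el$ consist of the sets $S_A$ that meet at least two children of $A$; on layer 1 it consists of all singletons. Put $T_S=\sum_{i\in S}T_i/\sqrt{|S|}$ and
\[
n_\ell=\sum_{S\in\mathcal B^\el}|S|,\qquad k_\ell=\max_{S\in\mathcal B^\el}|S|,\qquad w_\ell(c)=\sum_{S\in\mathcal B^\el}|S|\,I\{T_S>c\}.
\]
Write $\Pb$ for the standard normal upper tail. A node $S\in\mathcal B^\el$ is screened if $T_S>\hat c_\ell$, where
\begin{equation}\label{eq:thr}
\hat c_\ell=\inf\big\{c:\ n_\ell\Pb(c)\le\alpha^\el\,(w_\ell(c)\vee1)\big\}.
\end{equation}
Empty layers are skipped. Except in Proposition~\ref{prop:false}, we use the levels $\alpha^\el=\alpha/k_\ell$ recommended in \cite{dart2}. Layer 1 is BH at level $\alpha$.

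Since $w_\ell$ is nonincreasing and right-continuous, the inequality in \eqref{eq:thr} is an equality at $\hat c_\ell$. If $N_\ell$ is the number of nodes screened on layer $\ell$, it follows that
\begin{equation}\label{eq:basic}
\frac{\alpha}{Km}\le\Pb(\hat c_\ell)\le\frac{\alpha}{k_\ell},\qquad n_\ell\Pb(\hat c_\ell)\le\alpha(N_\ell\vee1).
\end{equation}
In \cite{dart2} the threshold, read on the $p$-value scale, is also confined to $[(m\log m)^{-1},\alpha^\el]$. We omit this restriction. By \eqref{eq:basic} it has no effect when $K\le\alpha\log m$, which includes both sides of every boundary found below.

\subsubsection*{Refining stage}

In a node $S$ screened on layer $\ell$, hypothesis $i$ is rejected if $T_i$ is at least a refining threshold. The naive and robust thresholds of \cite{dart2} are
\[
\hat t^*_S=\hat c_\ell/\sqrt{|S|},\qquad \hat t_S=\min\Big\{\hat t^*_S\vee\Pb^{-1}(\alpha),\ \max_{i\in S}T_i\Big\}.
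\]
All our results hold for both. Let $R$ be the number of rejections and $V$ the number of rejected nulls, and put $\FDP=V/(R\vee1)$ and $\FDR=\E\,\FDP$. Each screened node yields a rejection, so $\sum_\ell N_\ell\le R$.

Theorems 1 and 2 of \cite{dart2} assert that the limiting FDR is at most $\alpha$ when $m_1=O(m^r)$ with $r<1/(K+1)$, and that one may even take $\alpha^\el=\alpha$. Both assertions need correcting.

\begin{prop}\label{prop:false}
(a) Take a complete binary tree with fixed $L\ge2$, $m_1=0$ and $\theta=0$. With either choice of levels,
\[\liminf\FDR\ge\alpha+\tfrac12\alpha(1-\alpha)e^{-\alpha/2}>\alpha.\]
(b) Take a complete tree with $L=2$ and $M=4$, and let $\alpha^{(2)}=\alpha$. There are problems with $\sigma=1$ and $m_1=m^{o(1)}$ for which $R\to\infty$ in probability and $\liminf\FDR\ge2\alpha/(1+\alpha)>\alpha$.
\end{prop}

The reason for (a) is that, when discoveries are few, each layer has its own chance to make the first error. The reason for (b) is that a screened null node rejects about half of its members, contrary to Lemma 3 of \cite{dart2}. We therefore keep the recommended levels and set very short lists aside.

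\begin{definition}[Validity]\label{def:valid}
DART2 is \emph{valid} along a sequence of problems if
\[\P(R\ge\rho_m,\ \FDP>\alpha+\epsilon)\to0\]
for every $\epsilon>0$ and every sequence with $\rho_m/(KL\log K)\to\infty$.
\end{definition}

For fixed $K$, the sequence $\rho_m$ may diverge arbitrarily slowly. Let $\bar m_1\in[1,m]$ be an upper bound on $m_1$, which the procedure does not use. Define
\[
r^*=\sigma^2+\frac{1-\sigma^2}{K},\qquad \gamma=\sqrt{2\log m},\qquad \beta=\sqrt{\frac{2\log\bar m_1}{r^*}},\qquad \Delta=\gamma-\beta .
\]

\begin{thm}\label{thm:fixed}
Fix $M$, $L$ and $\sigma$. If $\Delta\to\infty$, then DART2 is valid. In particular, it is valid if $m_1=O(m^r)$ for some $r<r^*$. When $\sigma=1$, it is valid if $\log(m/\bar m_1)/\sqrt{\log m}\to\infty$.
\end{thm}

For Gaussian statistics, the tree may grow with $m$.

\begin{thm}\label{thm:grow}
Let $\sigma=1$, and let $M$ and $L$ depend on $m$. If
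\[\Delta\to\infty\qquad\text{and}\qquad\liminf\frac{\Delta^2}{K\log K}>1,\]
then DART2 is valid.
\end{thm}

Both theorems hold along every sequence of trees, null sets and distributions of $\theta$, and hence uniformly over them. In both, $\rho_m=\log^2m$ is an admissible choice. FDR control follows in three forms.

\begin{cor}\label{cor:fdr}
Assume the conditions of Theorem~\ref{thm:fixed} or~\ref{thm:grow}, and take $\rho_m$ as in Definition~\ref{def:valid}. Then $\limsup\FDR\le\alpha$ for each of the following procedures:
\begin{itemize}
\item[(a)] DART2 itself, provided that $\P(R\ge\rho_m)\to1$;
\item[(b)] DART2 with its output discarded when $R<\rho_m$;
\item[(c)] DART2 stopped after layer 1 when $N_1<\rho_m$.
\end{itemize}
\end{cor}

Parts (b) and (c) need no assumption on signal strength, and (c) always keeps every BH rejection.

\section{Worst-case Examples}\label{sec:worst}

We now examine DART2 outside these ranges. In each example the signals are arranged so that the lower layers almost never detect them, while a higher layer screens them together with nulls.

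\begin{thm}\label{thm:sharp}
Let the tree be complete with $M$ fixed, and let $\epsilon>0$. In each case below there are problems of the form \eqref{eq:model} with $m_1\le\bar m_1$ such that, with probability tending to one, $R$ exceeds any fixed power of $\log m$ and the stated bound holds.
\begin{itemize}
\item[(a)] If $K\ge3$ is fixed, $\sigma<1$, and $\bar m_1=m^r$ with $r^*<r\le1$, then $\FDP\ge1/3-\epsilon$. For $\sigma=0$, the alternatives can be taken stochastically larger than $N(0,1)$.
\item[(b)] If $K\ge3$ is fixed, $\sigma=1$, and $\Delta\le\Delta_0<\infty$, then $\FDP$ is at least a positive constant that depends on $K$ and $\Delta_0$ but not on $\alpha$.
\item[(c)] If $\sigma=1$, $K\to\infty$, $\log\bar m_1/\log\log m\to\infty$, and $\limsup\Delta^2/(K\log K)<1$, then $\FDP\ge1-\epsilon$.
\end{itemize}
\end{thm}

Part (a) shows that the exponent $r^*$ is sharp at every level $\alpha<1/3$. Part (b) shows that, for Gaussian statistics, $\Delta\to\infty$ is necessary as well as sufficient for validity at all levels. Part (c) shows that the constant $1$ in Theorem~\ref{thm:grow} is sharp at every level. For $\bar m_1=m^r$ with $0<r<1$, the critical node size is therefore
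\begin{equation}\label{eq:crit}
K^*=2(1-\sqrt r)^2\,\frac{\log m}{\log\log m}.
\end{equation}

When $\sigma=1$, the quantity $\Delta$ is the familiar signal size at which the maximum of $m$ statistics starts to detect $\bar m_1$ signals \cite{dj}. Its role here can be described informally. Nodes with mean below $\Delta$ are screened too rarely to matter. A screened node with mean $\Delta$ rejects about $K\Pb(\Delta/\sqrt K)$ nulls. It must also contain about $\sqrt K$ signals, or else layer 1 would see them. These two counts balance when $\Delta^2\approx K\log K$.

\section{Discussion}\label{sec:disc}

For Gaussian statistics, DART2 tolerates far more alternatives than its original theory indicated, however misleading the tree may be. The more serious limit is depth. Any $K=o(\log m/\log\log m)$ is asymptotically safe for all $r<1$ at once, and \eqref{eq:crit} gives the limit for a given $r$. The default $L=\lfloor\log_M(m/5)\rfloor$ of \cite{dart2} makes $K$ proportional to $m$, so by Theorem~\ref{thm:sharp}(c) its worst-case FDR tends to one.

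These statements are asymptotic and concern worst cases. They do not contradict the favorable simulations of \cite{dart2} at $m=1000$. Our guarantees rely on independent null noise. The converse results leave open the case $K=2$, levels $\alpha\ge1/3$ in part (a), and the critical bounded value of $\Delta$ for a given level in part (b).

\appendix
\section{Proofs}

\subsection{Proofs of main theorems}

A conclusion proved for every sequence of fixed vectors $\theta$ is uniform in $\theta$, and so extends to random $\theta$ by conditioning. We therefore treat $\theta$ as fixed, which makes the $T_i$ independent.

We write ``w.h.p.'' for ``with probability tending to one''. The symbol $\pl$ denotes a quantity bounded by a fixed power of $\log m$, and $x_m\gg\pl$ means $\log x_m/\log\log m\to\infty$. Note that $L\le1+\log_2K$. A tree node $A$ is \emph{intact} if $S_A=A$, and \emph{pruned} otherwise. A screened node affects only one node on each higher layer, so
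\begin{equation}\label{eq:n}
n^0_\ell-K\sum_{h<\ell}N_h\le n_\ell\le n^0_\ell .
\end{equation}
We use Harris's inequality \cite{harris}: a bounded nondecreasing function and a bounded nonincreasing function of independent real variables have nonpositive covariance. The following lemmas are proved in Section~\ref{app:lem}.

\begin{lem}\label{lem:few}
Let $K\le\pl$ and $m/(m_*+1)\gg\pl$. Suppose that on each layer $\ell\le\ell_0$ the branching nodes, apart from at most $m_*$ exceptions, satisfy
\[\sum_A\P(T_A>c)\le(1+o(1))\,n^0_\ell\,\Pb(c),\]
uniformly in $\ell$ and $c\le\gamma$. Then w.h.p.\ $N_1+\dots+N_{\ell_0}\le(m_*+1)\,\pl$.
\end{lem}

\begin{lem}\label{lem:tail}
Let $0<\epsilon_0<1$, $d=(1-\epsilon_0)\Delta$ and $r^*\epsilon_0^2\Delta\ge6$. For large $m$ and all $c\le\gamma+1$,
\[\bar m_1\Pb\big(\sqrt{r^*}(c-d)\big)\le e^{-\gamma}\,m\Pb(c).\]
\end{lem}

\begin{lem}\label{lem:shift}
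Let $Z$ be a standard normal vector, $u$ a unit vector with nonnegative entries, and $f\ge0$ a coordinatewise nondecreasing function. For every real $x$,
\[\E\{f(Z)\mid u^\top Z>x\}\le2\E f(Z+x_+u).\]
\end{lem}

Under the conditions of Theorem~\ref{thm:fixed} or~\ref{thm:grow}, fix $\epsilon_0\in(0,1)$ so that $d=(1-\epsilon_0)\Delta$ satisfies $d^2\ge(1+\epsilon_0)K\log K$ for large $m$. Put
\[g_0=d/\sqrt K,\qquad \mathcal I=\big[\sqrt{d(\gamma+1)},\ \gamma+1\big].\]
Then $K\le\pl$, and every $c\in\mathcal I$ is at least $d$. Also $g_0\to\infty$, because $d\to\infty$ and $g_0^2=d^2/K\ge\log K$.

For fixed $\bc=(c_1,\dots,c_L)$, let $V(\bc)$ and $R(\bc)$ be the counts obtained by running DART2 with screening thresholds $\bc$ and naive refining. Let $U(\bc)=|\{j:T_j>\min_\ell c_\ell\}|$. The next lemma is the main estimate.

\begin{lem}\label{lem:main}
Assume the conditions of Theorem~\ref{thm:fixed} or~\ref{thm:grow}, and fix $\eta\in(0,1)$. For large $m$ and every $\bc\in\mathcal I^L$,
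\[\E V(\bc)\le(1+\eta)\sum_\ell n^0_\ell\Pb(c_\ell)+2\eta\E R(\bc)+\eta\E U(\bc).\]
\end{lem}

\begin{lem}\label{lem:lln}
Let $K\le\pl$. For a fixed family of nodes on one layer with continuous statistics, let $X(c)$ count those with $T_A>c$. If $\E X(c_0)\gg\pl$, then $X(c)=(1+o_P(1))\E X(c)$ uniformly in $c\le c_0$. If, in addition, the variables $G_A\in[0,K]$ are i.i.d.\ and independent of $(T_A)$, then uniformly in $c\le c_0$,
\[\sum_{A:\,T_A>c}G_A=(\E G_A+o_P(1))\,X(c).\]
\end{lem}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:grow}}]
\textbf{Step 1: locating the thresholds.}
We have $\log(m/\bar m_1)\ge(\gamma^2-\beta^2)/2\ge\Delta\gamma/2$. Apply Lemma~\ref{lem:few}, taking the nodes that contain an alternative as the exceptions. W.h.p.\ $\sum_\ell N_\ell\le\bar m_1\pl$. By \eqref{eq:cover}, \eqref{eq:basic} and \eqref{eq:n}, we then have, for all $\ell$,
\begin{equation}\label{eq:loc}
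n_\ell=(1-o(1))n^0_\ell,\qquad \frac{\alpha}{Km}\le\Pb(\hat c_\ell)\le\exp\{-(1-o(1))\Delta\gamma/2\}.
\end{equation}
Thus $\hat c_\ell\le\gamma+1$ and $\hat c_\ell\ge\sqrt{(1-o(1))\Delta\gamma}$, so $\hat\bc\in\mathcal I^L$. Every naive threshold is then at least $g_0>\Pb^{-1}(\alpha)$, and it is less than the largest statistic in its node. Hence the two refining rules agree, and $V=V(\hat\bc)$, $R=R(\hat\bc)$.

\textbf{Step 2: passing to random thresholds.}
Suppose $R=j\ge1$. By the equality at $\hat c_\ell$ and \eqref{eq:n}, $\Pb(\hat c_\ell)=\alpha w/(kn)$ for integers $1\le w\le Kj$, $1\le k\le K$ and $n^0_\ell-Kj\le n\le n^0_\ell$. So $\hat\bc$ lies in a nonrandom set $\mathcal C_j$ with at most $(2K^3j^2)^L$ elements.

For fixed $\bc$, each of $V(\bc)$, $R(\bc)$ and $U(\bc)$ is a sum over the top nodes of independent terms in $[0,K]$. Any such sum $X$ satisfies $\E e^{\lambda X/K}\le\exp\{(e^\lambda-1)\E X/K\}$ for all real $\lambda$. Taking $\lambda=\eta$ and $\lambda=-1$ shows that, outside an event of probability at most $3e^{-\eta^2j/K}$,
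\begin{equation}\label{eq:conc}
V(\bc)\le(1+\eta)\E V(\bc)+\eta j,\qquad \E R(\bc)\le2R(\bc)+2j,\qquad \E U(\bc)\le2U(\bc)+2j.
\end{equation}
Since $\rho_m/(KL\log K)\to\infty$, we have $L\log(2K^3j^2)=o(j/K)$ uniformly in $j\ge\rho_m$. The probability that \eqref{eq:conc} fails for some $j\ge\rho_m$ and $\bc\in\mathcal C_j$ is therefore at most $3\sum_{j\ge\rho_m}e^{-\eta^2j/(2K)}\to0$.

\textbf{Step 3: conclusion.}
Work on the events of Steps 1 and 2, with $R=j\ge\rho_m$. By \eqref{eq:basic} and \eqref{eq:loc},
\[\sum_\ell n^0_\ell\Pb(\hat c_\ell)\le(1+o(1))\,\alpha(j+L)=(\alpha+o(1))\,j .\]
Let $c_*=\min_\ell\hat c_\ell$. Since $c_*\le\hat c_1$, the definition of $\hat c_1$ gives $\alpha U(\hat\bc)\le m\Pb(c_*)$. By \eqref{eq:basic} and $n_\ell\ge\kappa m/2$, the right side is at most $2\alpha j/\kappa$. Now apply \eqref{eq:conc} and Lemma~\ref{lem:main} at the element of $\mathcal C_j$ that equals $\hat\bc$. This gives
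\[
\frac VR\le(1+\eta)\big\{(1+\eta)(\alpha+o(1))+8\eta+\eta(4/\kappa+2)\big\}+\eta .
\]
For small $\eta$ and large $m$, this is below $\alpha+\epsilon$.

The special cases in Theorem~\ref{thm:fixed} follow from the definition of $\Delta$. For $\sigma=1$, use $2\log(m/\bar m_1)=\Delta(\gamma+\beta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fdr}}]
Validity gives $\E(\FDP\cdot I_G)\le\alpha\P(G)+o(1)$ for any events $G\subset\{R\ge\rho_m\}$. This proves (a) and (b).

For (c), take $G=\{N_1\ge\rho_m\}$. On its complement we use the standard leave-one-out argument for BH \cite{fz}. Let $N_1^i\ge N_1$ be the BH count when $T_i$ is replaced by $+\infty$; it is independent of $T_i$. If BH rejects $i$, then $N_1=N_1^i$ and $\Pb(T_i)\le\alpha N_1^i/m$. The complement of $G$ thus contributes at most
\[\sum_{i\in\Omega_0}\frac{\alpha}{m}\P(N_1^i<\rho_m)\le\alpha\{1-\P(G)\}.\qedhere\]
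\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
Assume for now that $K\le\pl$. We choose $\nu$ top nodes, called \emph{planted}, and give them a common pattern of alternatives. All other hypotheses are null with mean zero. Let $X(c)$ count the planted nodes with $T_A>c$. In each construction we will check that the proper descendants $A'$ of a planted node satisfy
\begin{equation}\label{eq:quiet}
\nu K\max_{A'}\P(T_{A'}>c)=o\big(m\Pb(c)\big)\qquad\text{uniformly in }c\le\gamma .
\end{equation}
Lemma~\ref{lem:few} with $m_*=0$ then shows that w.h.p.\ at most $\pl$ nodes are screened below the top layer. Up to an additive error $\pl$ in all counts, we may therefore treat every top node as intact. Moreover $n_L\sim m$ and $k_L=K$, and $0\le\hat c_L\le\gamma+1$ by \eqref{eq:basic}. Ignoring false rejections outside the planted nodes can only lower the FDP.

\textbf{Part (a).}
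First let $0<\sigma<1$, and write $v=r^*$. Choose $q\in(0,1)$ with $1-(1-v)q<r$, and put $c^*=\sqrt q\,\gamma$ and $t=c^*/\sqrt K$. A planted node has one null and $K-1$ alternatives with means $(1-\sigma^2)t+\omega_j$. One offset $\omega_j$ equals $(K-2)W$ and the others equal $-W$, where $W$ is a large constant. Then $T_A\sim N((1-v)c^*,v)$. Its density ratio to $N(0,1)$ at $y$ is $\Lambda\psi(y-c^*)$, where
\[\Lambda=v^{-1/2}m^{(1-v)q},\qquad \psi(y)=\exp\{-(1-v)y^2/(2v)\}.\]
For a small constant $b>0$, take $\nu=\lfloor(1/\alpha-1/K)\,m/\{\Lambda\psi(b)\}\rfloor$. Then $m_1\le m^r$ for large $m$.

The density ratio of one alternative to $N(0,1)$ is at most
\[\sigma^{-1}\exp\{\theta_j^2/(2-2\sigma^2)\}=\Lambda^{1/(K-1)+o(1)}.\]
A proper descendant has at most $K/M\le K-2$ members, so $\P(T_{A'}>c)\le\Lambda^{(K-2)/(K-1)+o(1)}\Pb(c)$. This proves \eqref{eq:quiet}.

For a standard normal $Z$, uniformly in $c$,
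\[\P(T_A>c)=\Lambda\Pb(c)\,\E\{\psi(Z-c^*)\mid Z>c\}=\Lambda\Pb(c)\{\psi(c-c^*)+o(1)\}.\]
Indeed, for $c\ge c^*/2$ the overshoot $Z-c$ tends to zero in probability, and for $c<c^*/2$ both $\psi$ terms tend to zero. Lemma~\ref{lem:lln}, applied to all top nodes, now gives uniformly in $c\le c^*$
\[
\frac{\alpha^{(L)}w_L(c)}{n_L\Pb(c)}=\frac\alpha K+\Big(1-\frac\alpha K\Big)\frac{\psi(c-c^*)}{\psi(b)}+o_P(1).
\]
The limit is bounded away from one from below for $c\le c^*-2b$, and it exceeds one at $c^*$. Hence w.h.p.\ $c^*-2b\le\hat c_L\le c^*$, and the two refining rules agree. Also $\E X(c^*)=m^{1-q+o(1)}$ and $\E X(c^*+b)=o(\E X(c^*))$. So all but an $o_P(1)$ fraction of the screened planted nodes have $|T_A-c^*|\le2b$.

Set $\omega_j=0$ for the null. Gaussian regression on $T_A$ gives
\[T_j=t+\omega_j+\zeta_j+\frac{\operatorname{Var}(T_j)}{v\sqrt K}\,(T_A-c^*).\]
Here $\zeta$ is a centered Gaussian vector independent of $T_A$, and its law depends only on $K$ and $\sigma$. Its null coordinate has variance $1-1/(vK)>0$. Thus, for some $C=C(K,\sigma)$, in each of these nodes the null is rejected if its $\zeta_j\ge Cb$, and an alternative with offset $-W$ is rejected only if its $\zeta_j\ge W-Cb$. By Lemma~\ref{lem:lln}, a screened planted node yields on average at least $1/2-\epsilon'$ false rejections and at most $1+\epsilon'$ true ones. Here $\epsilon'$ is arbitrarily small when $b$ is small and $W$ is large. This gives $\FDP\ge1/3-\epsilon$.

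The model with $\sigma=0$ contains the models with $\sigma>0$, and $r^*\to1/K$ as $\sigma\to0$. So the construction with a small positive $\sigma$ covers that case. For the stochastic ordering, replace each alternative $T_j$ by $T_j\vee Z_j$. This changes $T_j$ only on the half-line above $\theta_j/(1-\sigma)$, where the new density ratio is one. Hence \eqref{eq:quiet} still holds. The expected number of altered planted nodes with $T_A>c$ is at most $\Lambda^{-1/(K-1)+o(1)}m\Pb(c)$. Apply Markov's inequality at $O(\log m)$ dyadic values of $\Pb(c)$. It shows that their number is $o_P(m\Pb(c))$ uniformly in $c\le c^*$, so the counts above are unaffected to first order.

\textbf{Common setup for (b) and (c).}
We are free to decrease $\bar m_1$. In (b), do so until $\Delta=\max(\Delta_0,10^4)$. In (c), do so if necessary until $\Delta\ge\min(\sqrt K,\gamma/2)$; this preserves the hypotheses and ensures $\Delta\to\infty$.

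Take $\nu=\lfloor\bar m_1/K\rfloor$, and let planted nodes have mean $\E T_A=\mu=(1+\epsilon_1)\Delta$. In (b), set $\epsilon_1=0.02$. In (c), choose $\epsilon_1\in(0,0.02]$ with $\limsup\mu^2/(K\log K)<1$. In both patterns below, every proper descendant has mean at most $0.95\mu\le0.97\Delta$. Lemma~\ref{lem:tail} with $\epsilon_0=0.03$ then gives \eqref{eq:quiet}.

Put $y=\min(\epsilon_1\Delta/2,\beta)$. Since $\epsilon_1\Delta\ge2$,
\[\E X(\gamma+1)\ge\nu\Pb(\beta-y)\ge e^{\beta y/2}/\pl\gg\pl .\]
The last step uses $\beta^2/\log\log m\to\infty$ and $\beta\Delta\ge\gamma/2$. So Lemma~\ref{lem:lln} applies at $\hat c_L$, and $R$ exceeds every power of $\log m$ w.h.p. We will use that the residuals $T_i-T_A/\sqrt K$ are independent of $T_A$.

\textbf{Part (b).}
Use one null and $K-1$ alternatives with mean $\mu\sqrt K/(K-1)$. A proper descendant has mean at most $\mu K/\{(K-1)\sqrt M\}\le0.95\mu$. Lemma~\ref{lem:few} with $m_*=m_1$ gives $N_L=o(m)$ w.h.p. Hence $\hat c_L\to\infty$ and the two refining rules agree.

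In a screened planted node, the null is rejected whenever its residual is nonnegative. This has probability $\pi=\Pb(\mu/\sqrt{K-1})$. By Lemma~\ref{lem:lln}, $\FDP\ge\pi/(\pi+K-1)-o_P(1)$, which exceeds $\pi/K$ w.h.p.

\textbf{Part (c).}
By passing to subsequences, we may treat $K\le M\gamma^2$ and $K>M\gamma^2$ separately. Suppose first that $K\le M\gamma^2$. Let $p$ be the largest power of $M$ not exceeding $\sqrt{K/2}$. In each descendant of size $p$, place one alternative with mean $\mu p/\sqrt K$. A planted node then has $K/p\le M\sqrt{2K}$ alternatives. A proper descendant of size $s\ge p$ has mean $\mu\sqrt{s/K}$, and a smaller one has mean at most $\mu p/\sqrt K$. Both are at most $\mu/\sqrt2$.

Let $z=\Pb^{-1}(\alpha)\vee0$, and let $G_A$ count the nulls in $A$ whose residual is at least $z$. If $A$ is screened, both refining rules reject all these nulls, because $\hat c_L\ge0$. For some $b>0$ and all large $m$,
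\[\E G_A=\Big(K-\frac Kp\Big)\Pb\Big(\frac{\mu+z\sqrt K}{\sqrt{K-1}}\Big)\ge K^{1/2+b}.\]
By Lemma~\ref{lem:lln}, there are at least $(1-o_P(1))K^{1/2+b}X(\hat c_L)$ false rejections. There are at most $M\sqrt{2K}\,X(\hat c_L)+\pl$ true ones. So $\FDP\to1$ in probability.

Finally let $K>M\gamma^2$, with no upper bound on $K$. Decrease $\bar m_1$ to at most $e^\gamma$, keeping $\bar m_1\gg\pl$, so that $\Delta\sim\gamma$. Apply the construction to the tree cut off at a layer with node size $K'\in[\gamma^2,M\gamma^2]$. Now $\mu\sim(1+\epsilon_1)\gamma$, so w.h.p.\ all $\nu$ planted nodes have $T_A>\gamma+1$. The layers up to the cut make at least $(1-o_P(1))\nu (K')^{1/2+b}$ false rejections, while $m_1\le\nu M\sqrt{2K'}$. Higher layers only add rejections, so again $\FDP\to1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:false}}]
(a) Here $\FDR=\P(R\ge1)$. For independent uniform $p$-values, BH makes a rejection with probability exactly $\alpha$ \cite{simes}. Define $c$ by $m\Pb(c)=\alpha$. If $N_1=0$, any pair $A\in\mathcal A^{(2)}$ with $T_A>c$ is screened.

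Let $E_A$ be the event that $T_A>c$ and both statistics in $A$ are at most $0.9\gamma$. Given $T_A>c$, both equal $(2^{-1/2}+o_P(1))\gamma$, so $\P(E_A)\sim\alpha/m$. Let $E'_A$ be the intersection of the following two decreasing events in the other statistics.
\begin{itemize}
\item No other pair has a statistic above $c$. The probability of this tends to $e^{-\alpha/2}$.
\item BH rejects nothing when both statistics in $A$ are set to $0.9\gamma$. This has probability at least $1-\alpha-o(1)$. Indeed, $\Pb(0.9\gamma)>\alpha k/m$ for $k\le m^{0.1}$, so a BH crossing at such a rank has probability at most $\alpha$. A crossing at a larger rank $k$ needs $k-2$ other $p$-values below $\alpha k/m$, and Chernoff's bound makes the total probability of this $o(1)$.
\end{itemize}
Harris's inequality gives $\P(E'_A)\ge(1-\alpha)e^{-\alpha/2}-o(1)$, and $E'_A$ is independent of $E_A$. The $m/2$ events $E_A\cap E'_A$ are disjoint and contained in $\{N_1=0,\ R\ge1\}$. Summing their probabilities proves (a).

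(b) Plant $\nu=\lfloor e^\gamma\rfloor$ nodes with means $(0.45,0.45,0.45,0.8)\gamma$, and let all other hypotheses be null with mean zero. W.h.p.\ every alternative is within $o(\gamma)$ of its mean, so every planted node has $T_A\sim1.075\gamma$. Lemmas~\ref{lem:few} and~\ref{lem:tail}, applied to layer 1 with $\bar m_1=4\nu$ and $\epsilon_0=0.1$, give $N_1\le\pl$ w.h.p.

Put $y=m\Pb(c)/4$. By Lemma~\ref{lem:lln}, uniformly over $y\ge\alpha\nu/2$, the inequality in \eqref{eq:thr} reads $y\le(1+o_P(1))\alpha(\nu+y)$. So $\hat c_2\sim\gamma$, and $(1+o_P(1))\alpha\nu/(1-\alpha)$ null nodes are screened. In intact nodes both refining thresholds are asymptotic to $\gamma/2$, so each intact planted node gives exactly one rejection.

A screened intact null node rejects every member above the node average. The number of these members has mean two and is independent of $T_A$. Lemma~\ref{lem:lln} gives $\FDP\ge2\alpha/(1+\alpha)-o_P(1)$.
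\end{proof}

\subsection{Proofs of Lemmas}\label{app:lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:few}}]
Put $a=\alpha^{1/4}$ and $J=\lceil\log m\rceil$. For $J\le j\le n^0_\ell$, define $c_{\ell j}$ by $n^0_\ell\Pb(c_{\ell j})=a^3j$. For large $m$ we have $c_{\ell j}\le\gamma$. Let $Q_{\ell j}$ count the nonexceptional branching nodes on layer $\ell$ with $T_A>c_{\ell j}$. It is a sum of independent indicators with mean at most $a^2j$. Chernoff's bound gives $\P(Q_{\ell j}>aj)\le e^{-bj}$ for some $b=b(\alpha)>0$. Hence w.h.p.\ $Q_{\ell j}\le aj$ for all $\ell\le\ell_0$ and all such $j$. Work on this event.

Let $H_\ell=m_*+J+N_1+\dots+N_\ell$. We show by induction that $N_\ell\le H_{\ell-1}/(1-a)$. If this holds on the lower layers, then
\[H_{\ell-1}\le\{1+1/(1-a)\}^L(m_*+J)\le(m_*+1)\pl,\]
and \eqref{eq:n} gives $n_\ell\ge an^0_\ell$. There is nothing to prove if $N_\ell<J$. If $N_\ell=j\ge J$, then \eqref{eq:basic} gives $\hat c_\ell\ge c_{\ell j}$. Each screened node comes from an exceptional node, a pruned node, or a node counted in $Q_{\ell j}$. So $j\le H_{\ell-1}+aj$. This completes the induction, and the displayed bound also holds for $H_{\ell_0}$.
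\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tail}}]
For $c<0$ the claim follows from $\bar m_1/m\le e^{-\Delta\gamma/2}\le e^{-3\gamma}$. For $c\ge0$, the ratio $\Pb(\sqrt{r^*}(c-d))/\Pb(c)$ is nondecreasing, because the normal hazard function is increasing, $r^*\le1$ and $\sqrt{r^*}(c-d)\le c$. So it suffices to take $c=\gamma+1$. There $m\Pb(c)\ge e^{-2\gamma}$ for large $m$, while the left side is at most
\[\exp\big\{r^*\beta^2/2-r^*(\beta+\epsilon_0\Delta)^2/2\big\}\le\exp(-r^*\epsilon_0^2\Delta\gamma/2)\le e^{-3\gamma}.\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:shift}}]
Write $Z=Z^\perp+Wu$, where $W=u^\top Z$ is independent of $Z^\perp$. Given $W>x$, the variable $W$ is stochastically at most $x_++|N(0,1)|$. For $x\ge0$ this follows from log-concavity, which gives $\Pb(x+y)/\Pb(x)\le2\Pb(y)$ for $y\ge0$. For $x<0$ it follows by comparison with $x=0$. The conditional expectation is therefore at most
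\[\E f\big(Z^\perp+(x_++|W|)u\big)=2\E\big[f(Z+x_+u)\,I\{W>0\}\big]\le2\E f(Z+x_+u).\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Fix a branching node $A$ on layer $\ell$, and write $c=c_\ell$. Let $V_A$ and $R_A$ count the false and total rejections made in $S_A$ on this layer, and put $Y_A=(V_A-\eta R_A)_+$. Summing over all layers and branching nodes,
\begin{equation}\label{eq:sum}
V(\bc)\le\eta R(\bc)+\sum_\ell\sum_AY_A .
\end{equation}
Let $F_A$ be the event that $A$ contains a node screened on a layer at most $\ell$. Then $\{T_A>c\}\subset F_A$, whether or not $A$ is intact. On each layer, $\sum_A\P(F_A)\le\E R(\bc)$.

\textbf{Step 1: a comparison function.}
For $g\ge g_0$, put $D_g=4\sqrt K g^2$ and $a_g=\eta/D_g$. For a vector $y$ of any length, define the nondecreasing function
\[f_g(y)=\Big(\sum_i\big[I\{y_i\ge g\}-a_gI\{y_i\le g-1\}\big]\Big)_+ .\]
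Let $\delta=\sup_{g\ge g_0}\{\Pb(g)/a_g+a_g\}$. We have $\sqrt K\le e^{g^2/(2+2\epsilon_0)}$ and $L\le1+2g^2$, and $L/\sqrt K$ is bounded. Since $\Pb(g)\le e^{-g^2/2}$ and $g_0\to\infty$, it follows that $L\delta\to0$.

When $y$ is standard normal and $m$ is large, each summand has mean at most $-a_g/4$ and variance at most $\Pb(g)+a_g^2$. Apply $x_+\le(x+b)^2/(4b)$, with $-b$ equal to the mean of the sum. This gives a variance-over-drift bound of Kingman's type \cite{kingman}, valid in every dimension:
\begin{equation}\label{eq:f}
\E f_g(Z)\le\{\Pb(g)+a_g^2\}/a_g\le\delta .
\end{equation}

Suppose that $S=S_A$ is screened, and put $t=c/\sqrt{|S|}$. Then $\sum_{j\in S}(T_j-t)>0$. If $\max_{j\in S}(T_j-t)\le D_g$, it follows that
\[D_gR_A\ge\sum_{j\in S}(T_j-t)_+\ge\sum_{j\in S}(t-T_j)_+\ge|\{i\in S\cap\Omega_0:T_i\le t-1\}| .\]
Since $Y_A=0$ when $S$ is not screened, in all cases
\begin{equation}\label{eq:det}
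\max_{j\in S}(T_j-t)\le D_g\quad\Longrightarrow\quad Y_A\le f_g\big((T_i-t+g)_{i\in S\cap\Omega_0}\big).
\end{equation}
For $\ell\ge2$, the premise holds automatically whenever $c\le2\sqrt K g$. Indeed, the members of $S$ survived layer 1, so
\begin{equation}\label{eq:auto}
T_j\le\gamma+1\le c^2/d\le4Kg^2/d\le D_g .
\end{equation}

\textbf{Step 2: pruned nodes.}
Fix a nonempty $S\subsetneq A$, and take $g=t=c/\sqrt{|S|}\ge g_0$. On $\{S_A=S\}$, \eqref{eq:det} and \eqref{eq:auto} give $Y_A\le f_t((T_i)_{i\in S\cap\Omega_0})$.

The event $\{S_A=S\}$ is decreasing in $(T_i)_{i\in S}$ when the other statistics are held fixed. To see this, note that no node meeting $S$ was screened below layer $\ell$. By induction on the layers, lowering statistics in $S$ changes none of those screening decisions.

Apply Harris's inequality to $(T_i)_{i\in S\cap\Omega_0}$, conditionally on all other statistics. With $\theta_i\le0$ and \eqref{eq:f}, it gives $\E[Y_AI\{S_A=S\}]\le\delta\P(S_A=S)$. Summing over $S$,
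\[\E[Y_AI\{S_A\ne A\}]\le\delta\P(F_A).\]

\textbf{Step 3: intact nodes that are pure or weak.}
Put $Y'_A=Y_AI\{S_A=A\}$, so that $Y'_A\le|A|\,I\{T_A>c\}$. The nodes $A\subset\Omega_0$ on layer $\ell$ contribute at most $n^0_\ell\Pb(c)$ to $\sum_A\E Y'_A$. The nodes $A\subset\Omega_1$ contribute nothing.

Now let $A$ contain both a null and an alternative. Write $s=|A|$, $t=c/\sqrt s$ and $T_A\sim N(\mu,v)$. Since $A$ contains a null, $v\ge r^*$. Put $h=(c-\mu)_+/v$. If $h>c-d$, then
\[\P(T_A>c)=\Pb(\sqrt v\,h)\le\Pb\big(\sqrt{r^*}(c-d)\big).\]
There are at most $\bar m_1$ such nodes on the layer. By Lemma~\ref{lem:tail} and \eqref{eq:cover}, they contribute at most $Ke^{-\gamma}m\Pb(c)\le\eta\,n^0_\ell\Pb(c)$.

\textbf{Step 4: the remaining intact nodes.}
Here $h\le c-d$, so $g=(c-h)/\sqrt s\ge g_0$. Apply Lemma~\ref{lem:shift} with $u_j=\{\operatorname{Var}(T_j)/(sv)\}^{1/2}$ and $x=(c-\mu)/\sqrt v$. Each unit-variance coordinate is shifted by $h/\sqrt s=t-g$. Thus, for every nondecreasing $f\ge0$,
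\begin{equation}\label{eq:cond}
\E\big\{f\big((T_i-t+g)_{i\in A\cap\Omega_0}\big)\mid T_A>c\big\}\le2\E f(Z).
\end{equation}
In the setting of Theorem~\ref{thm:fixed}, let $f$ count the coordinates that are at least $g$. Then $\E Y'_A\le2K\Pb(g_0)\P(F_A)$, and $LK\Pb(g_0)\to0$ because $K$ is fixed.

In the setting of Theorem~\ref{thm:grow}, we have $v=1$, $g=\min(\mu,c)/\sqrt s$ and $\mu\ge d$. There are three cases.
\begin{itemize}
\item Suppose $\mu\ge c/2$. Then $c\le2\sqrt Kg$, so \eqref{eq:f}--\eqref{eq:cond} give $\E Y'_A\le2\delta\P(F_A)$.
\item Suppose $\mu<c/2$ and $\theta_j<2\mu$ for all $j\in A$. Then $D_g\ge3\sqrt s\,g=3\mu$. Lemma~\ref{lem:shift} gives $\P(T_j-t>3\mu\mid T_A>c)\le2\Pb(\mu)$ for each $j\in A$. Use $Y'_A\le K$ when one of these events occurs, and \eqref{eq:det} otherwise. This gives
\[\E Y'_A\le\big(2\delta+2K^2e^{-d^2/2}\big)\P(F_A).\]
\item Suppose $\mu<c/2$ and $\theta_j\ge2\mu$ for some $j\in A$. Since $\Pb(y+\mu)\le e^{-\mu^2/2}\Pb(y)$ for $y\ge0$,
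\[\E Y'_A\le K\Pb(c-\mu)\le Ke^{-\mu^2/2}\Pb(c-2\mu)\le Ke^{-d^2/2}\P(T_j>c).\]
\end{itemize}
Because $L\le K\le d^2$, we have $LK^2e^{-d^2/2}\to0$.

In either setting, Steps 2 and 4 together contribute $o(1/L)\{\E R(\bc)+\E U(\bc)\}$ on each layer, uniformly in $\bc$ and $\theta$. Adding Step 3 and substituting in \eqref{eq:sum} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lln}}]
Fix $\epsilon\in(0,1)$. Since $\operatorname{Var}X(c)\le\E X(c)$, apply Chebyshev's inequality at the points where $\E X(c)=(1+\epsilon)^j\E X(c_0)$, $j\ge0$. The probability of a relative error above $\epsilon$ at any of them is $O(\epsilon^{-3}/\E X(c_0))$. Monotonicity handles the remaining $c\le c_0$, since $X(-\infty)$ is nonrandom.

For the second claim, list the nodes in decreasing order of $T_A$. The $G_A$ remain i.i.d.\ in this order. By Hoeffding's inequality, the average of the first $k$ differs from $\E G_A$ by more than $\epsilon$ with probability at most $2e^{-2k\epsilon^2/K^2}$. The sum of these bounds over $k\ge\E X(c_0)/2$ tends to zero.
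\end{proof}

\end{document}
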